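\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,640pt},centering]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\nmin}{n_{\min}}

\begin{document}

\title[Support of $D$-optimal Designs for Poisson Regression]{Lower Bounds on the Support of $D$-optimal Designs for Poisson Regression with Higher-order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider locally $D$-optimal approximate designs on $[0,\infty)^k$ for Poisson regression with negative main effects and all interactions of up to $d$ variables, where $d$ is fixed and $k\to\infty$. The model has about $\binom kd$ parameters. For every sufficiently large $d$ we construct synergetic interaction effects at which each optimal design has at least $(1-o(1))\binom{k}{2d}$ support points. This matches the upper bound from Carath\'eodory's theorem, including the leading constant. At vanishing interaction effects, where minimally supported designs are known to be optimal for $d\le3$, the support is at least of order $k^{d+1}$ for every $d\ge4$. For $d\ge6$ it is at least of order $k^{j_d}$, where $j_d/d\to1.255\ldots$ as $d\to\infty$.
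\end{abstract}

\maketitle

\section{Introduction}

Poisson regression is the standard model for counts whose mean depends on controllable quantities, such as the doses of several agents. The locally $D$-optimal designs known in closed form for this model are remarkably small. Typically they use exactly as many different settings as there are parameters, and no setting activates more variables than occur together in a term of the model. It is natural to ask how much of this simplicity is due to the assumption that all effects act in the same direction.

For a single variable, optimal two-point designs go back to Ford, Torsney and Wu \cite{FTW}, see also Rodr\'{\i}guez-Torreblanca and Rodr\'{\i}guez-D\'{\i}az \cite{RR}. Russell et al.\ \cite{RWLE} found minimally supported optimal designs for any number of variables without interactions. Freise, Gra{\ss}hoff, R\"ottger and Schwabe \cite{FGRS} did so for two variables with a synergetic interaction of arbitrary strength. They also treated $k$ variables with all interactions of up to $d$ of them, at parameter values where these interactions vanish. For $d=2$ and $d=3$ they showed that a minimally supported ``corner design'' is optimal, and they remarked that this pattern extends to higher orders. For binary variables, Kahle, Oelbermann and Schwabe \cite{KOS} computed the sensitivity function of the corner design. Their formulae already imply that this particular design fails for $d\ge5$ and $k>d$, but they give no information on the size of the designs which replace it.

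In general, Carath\'eodory's theorem provides an optimal design whose support is at most quadratic in the number $p$ of parameters. Gruber's theorem on the contact points of typical convex bodies \cite{Gruber} shows that nothing better holds for arbitrary regression functions. In many specific models, however, $p$ points suffice, see Yang \cite{Yang}. Farrell, Kiefer and Walbran \cite{FKW} studied the number of points required in multivariate polynomial regression, and Braess and Dette \cite{BD} proved that maximin and Bayesian designs may need arbitrarily many. We know of no earlier superlinear lower bound for locally optimal designs in Poisson regression on the orthant.

In this paper we show that, for large fixed $d$ and $k\to\infty$, synergy permits no asymptotic improvement of Carath\'eodory's bound. That bound is $(1+o(1))\binom k{2d}$ in the present model, and we construct synergetic parameter values at which every optimal design has at least $(1-o(1))\binom k{2d}$ support points (Theorem~\ref{t:main}). We also show that the range $d\le3$ in \cite{FGRS} is the largest possible one, even if other designs and a constant multiple of $p$ points are admitted. At vanishing interactions and for large $k$, the support is at least of order $p^{1+1/d}$ for each $d\ge4$. For $d\ge6$ we obtain an exponent which tends to $1.255\ldots$ with growing $d$ (Theorem~\ref{t:zero}).

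The proofs start from the idea in \cite{FGRS} of following contours of constant intensity. We do not determine the optimal designs. Instead we estimate the optimal determinant precisely enough to see that certain settings with many active variables must carry weight. Since the optimal information matrix is unique and symmetric, such settings then have to occur for many different sets of variables.

Sections~\ref{s:model} and~\ref{s:info} fix the model and the notions of design theory, and record the upper bound. The lower bounds are developed in Section~\ref{s:lower}, and their scope is discussed in Section~\ref{s:disc}. The lemmas are proved in the Appendix.

\section{Model Specification}\label{s:model}

Let $2\le d\le k$. For $S\subseteq\{1,\dots,k\}$ write $\x^S=\prod_{i\in S}x_i$. An observation at the setting $\x\in\mathcal X=[0,\infty)^k$ has a Poisson distribution with intensity
\[
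\lambda(\x)=\exp(\f(\x)^\top\bb),\qquad \f(\x)=(\x^S)_{|S|\le d},\qquad \bb=(\beta_S)_{|S|\le d}.
\]
There are $p=\sum_{s=0}^d\binom ks$ parameters. We call $d$ the \emph{degree} of the model. The models with first-order and second-order interactions in \cite{FGRS} have degrees $2$ and $3$. The intercept has no influence on optimality, so we set $\beta_\emptyset=0$.

The vector $\bb$ is \emph{synergetic} if $\beta_S<0$ for $|S|=1$ and $\beta_S\le0$ for $|S|\ge2$. It is \emph{exchangeable} if, in addition, $\beta_S=-\rho_{|S|}$ depends only on $|S|$. Then
\begin{equation}\label{e:exch}
\lambda(\x)=\exp\Big(-\sum_{s=1}^d\rho_s\sigma_s(\x)\Big),\qquad \rho_1>0,\quad \rho_2,\dots,\rho_d\ge0,
\end{equation}
where $\sigma_s(\x)=\sum_{|S|=s}\x^S$. Whenever $k\to\infty$, the numbers $d,\rho_1,\dots,\rho_d$ are held fixed, and constants may depend on them.

A variable is \emph{active} at $\x$ if its value is positive. A setting has \emph{type} $(j,t)$ if exactly $j$ variables are active and all of them equal $t$. For a symmetric function $g$ we write $g(j,t)$ for its value at such a setting. For example, $\sigma_s(j,t)=\binom js t^s$.

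\section{Information and Design}\label{s:info}

A design $\xi$ is a probability measure on $\mathcal X$ with finite support. Its information matrix is
\[
\M(\xi)=\int\lambda(\x)\f(\x)\f(\x)^\top\,d\xi(\x).
\]
The design is locally $D$-optimal at $\bb$, or \emph{optimal} for short, if it maximizes $\det\M(\xi)$. For synergetic $\bb$ the integrand is continuous and vanishes at infinity, so optimal designs exist. By strict concavity of $\log\det$ they all have the same information matrix $\M^*$. The equivalence theorem of Kiefer and Wolfowitz \cite{KW} gives
\begin{equation}\label{e:KW}
\lambda(\x)\f(\x)^\top(\M^*)^{-1}\f(\x)\le p\qquad\text{for all }\x\in\mathcal X,
\end{equation}
with equality on the support of every optimal design. For exchangeable $\bb$, uniqueness implies that $\M^*$ is invariant under permutations of the variables. The optimal designs themselves need not be invariant.

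We denote by $\nmin(\bb)$ the smallest number of support points of an optimal design. Clearly $\nmin(\bb)\ge p$. In the other direction, the usual application of Carath\'eodory's theorem takes the following form.

\begin{lemma}\label{l:upper}
For every synergetic $\bb$,
\[
\nmin(\bb)\le\sum_{2a+b\le2d}\binom ka\binom{k-a}b=\binom k{2d}+O(k^{2d-1}).
\]
\end{lemma}

\section{Lower Bounds}\label{s:lower}

Until Subsection~\ref{s:general} we assume that $\bb$ is exchangeable. The first step is the contour argument of \cite[Lemma~4.3]{FGRS}, applied to each pair of variables.

\begin{lemma}\label{l:type}
Every support point of an optimal design has type $(j,t)$ for some $j$ and $t$.
\end{lemma}

We compare optimal designs with a minimally supported one. Put $t_0=1$. For $1\le j\le d$ let $t_j$ maximize $t^{2j}\lambda(j,t)$. Equivalently, $t_j$ is the positive solution of
\begin{equation}\label{e:tj}
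\sum_{s=1}^j\rho_s\binom{j-1}{s-1}t^s=2 .
\end{equation}
Write $\lambda_j=\lambda(j,t_j)$. The \emph{corner design} $\xi_0$ gives weight $1/p$ to each setting of type $(j,t_j)$, $0\le j\le d$. In the exchangeable case the optimal designs in \cite{RWLE,FGRS} are of this form. The name is taken from \cite{KOS}.

For $0\le r\le s\le d$ define $a_{r,s}$ by the triangular system
\begin{equation}\label{e:rec}
\sum_{s=r}^ja_{r,s}\binom{j-r}{s-r}t_j^s=\begin{cases}1,&j=r,\\0,&r<j\le d,\end{cases}
\end{equation}
and put
\[
\ell_S(\x)=\sqrt{\lambda(\x)/\lambda_{|S|}}\sum_{T\supseteq S,\ |T|\le d}a_{|S|,|T|}\,\x^T,
\qquad \psi_r=\sum_{|S|=r}\ell_S^2 .
\]
The function $\ell_S$ equals $1$ at the support point of $\xi_0$ with active set $S$ and vanishes at the other support points. Hence $p(\psi_0+\dots+\psi_d)$ is the sensitivity function of $\xi_0$. We use the abbreviations $\psi_{\ge r}=\sum_{s\ge r}\psi_s$ and $\psi_{>r}=\sum_{s>r}\psi_s$.

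We have $\psi_r(j,t)=0$ for $j<r$, and for $j\ge r$
\begin{equation}\label{e:psi}
\begin{split}
\psi_r(j,t)&=\frac{\lambda(j,t)}{\lambda_r}\binom jr\Big(\sum_{s=r}^da_{r,s}\binom{j-r}{s-r}t^s\Big)^2\\
&=\frac{\lambda(j,t)}{\lambda_r}\binom jr^{-1}\Big(\sum_{s=r}^da_{r,s}\binom sr\sigma_s(j,t)\Big)^2 .
\end{split}
\end{equation}
These expressions do not involve $k$, and we regard them as functions of all integers $j\ge0$ and all $t>0$. The next two lemmas turn inequalities for these functions into lower bounds on the support.

\begin{lemma}\label{l:soft}
Suppose that $\psi_{\ge1}(j,t)\le1$ for all $j\le d$ and all $t$, and that $\psi_{\ge1}(j,t)>1$ for some $j>d$ and some $t$. Then there is $c>0$ such that $\nmin(\bb)\ge ck^{d+1}$ for all large $k$.
\end{lemma}

\begin{lemma}\label{l:sharp}
Let $1\le r\le d<h\le2d$ and $0<\delta<\delta'$. Suppose that
\begin{enumerate}
\item[(i)] $\psi_{>r}(h,t)+\delta\psi_r(h,t)\le1$ for all $t$, with equality at some $t^*$ with $\psi_r(h,t^*)>0$,
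\item[(ii)] $\psi_{>r}(j,t)+\delta'\psi_r(j,t)\le1$ for all $j\ne h$ and all $t$,
\item[(iii)] $\sup\{\psi_{>r}(j,t):j>h,\ t>0\}<1$.
\end{enumerate}
Then, as $k\to\infty$,
\[
\nmin(\bb)\ge(1-o(1))\binom kh
\qquad\text{and}\qquad
\log\frac{\det\M^*}{\det\M(\xi_0)}=\binom kr\Big(\log\frac1\delta+o(1)\Big).
\]
\end{lemma}

\subsection{Vanishing Interactions}\label{s:zero}

Let $\rho_1=1$ and $\rho_2=\dots=\rho_d=0$. Then $t_j=2$ for $j\ge1$ and $a_{r,s}=(-1)^{s-r}2^{-s}$. With $q=t/2$ we obtain
\begin{equation}\label{e:prod}
\sum_{r=0}^d\psi_r(j,t)=\Big(e^{-2q}\big((1-q)^2+e^2q^2\big)\Big)^j\le1\qquad\text{for }j\le d .
\end{equation}
The inequality is the equivalence theorem for the uniform design on $\{0,2\}$, which is optimal for one variable with slope $-1$ \cite{RR}. For $j=d+1$ we have
\begin{equation}\label{e:dplus}
\psi_r(j,t)=\binom jre^{2r-2jq}q^{2r}\big((1-q)^{j-r}-(-q)^{j-r}\big)^2 .
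\end{equation}
At $q=1$ these terms sum to $(1+e^{-2})^{d+1}-1$, which exceeds $1$ for $d\ge5$. This is the consequence of \cite[Lemma~3.11]{KOS} mentioned in the Introduction.

For any $j\ge d$ the last term $\psi_d(j,t)=\binom jdq^{2d}e^{2d-2jq}$ is largest at $q=d/j$, where it equals
\[
V_j=\binom jd\Big(\frac dj\Big)^{2d}.
\]

\begin{lemma}\label{l:jd}
The sequence $(V_j)_{j\ge d}$ increases strictly up to an index $j_d\in[d,2d]$ and decreases strictly afterwards. If $d\ge6$, then $j_d>d$. As $d\to\infty$,
\[
\frac{j_d}d\to\alpha_*=1.255\ldots,\qquad \frac{\log V_{j_d}}d\to2+\log\frac{\alpha_*-1}{\alpha_*^2}=0.179\ldots,
\]
where $\alpha_*>1$ solves $\alpha\log(\alpha/(\alpha-1))=2$.
\end{lemma}

\begin{thm}\label{t:zero}
In the model of degree $d$ let all main effects equal $-1$ and all interaction effects equal $0$.
\begin{enumerate}
\item[(a)] If $d\ge4$, there is $c_d>0$ such that, for all large $k$, every locally $D$-optimal design on $[0,\infty)^k$ has at least $c_dk^{d+1}$ support points.
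\item[(b)] If $d\ge6$, every such design has at least $(1-o(1))\binom k{j_d}$ support points as $k\to\infty$. The $D$-efficiency $(\det\M(\xi_0)/\det\M^*)^{1/p}$ of the corner design tends to $1/V_{j_d}$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{e:prod} and Lemma~\ref{l:soft}, part (a) requires only one point with $\psi_{\ge1}>1$. For $d=4$ take $j=5$ and $q=0.85$ in \eqref{e:dplus}. This gives
\[
\psi_4>0.8263,\qquad\psi_3>0.1516,\qquad\psi_2>0.0221,\qquad\psi_1>0.0014,
\]
so that $\psi_{\ge1}>1.001$. For $d=5$ take $j=6$ and $q=5/6$, where $\psi_5>0.96$ and $\psi_4>0.2$. For $d\ge6$ use $V_{j_d}>V_d=1$.

For (b) apply Lemma~\ref{l:sharp} with $r=d$, $h=j_d$, $1/\delta=V_{j_d}$ and $1/\delta'=\max_{j\ne j_d}V_j$. Here $\psi_{>d}=0$ and $\binom kd/p\to1$.
\end{proof}

For $d=6$, $10$ and $20$ one finds $j_d=7$, $12$ and $24$, with limiting efficiencies $0.91$, $0.58$ and $0.14$. For $d=2$ and $d=3$, on the other hand, $\nmin(\bb)=p$ by \cite[Theorems~5.2 and~5.4]{FGRS}.

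\subsection{Synergetic Interactions}\label{s:syn}

To reach the bound of Lemma~\ref{l:upper} we need $h=2d$ in Lemma~\ref{l:sharp}. We achieve this with $r=1$, that is, through the part of the sensitivity function which belongs to the axial points. Let $m=d-5$ be large, and choose
\begin{equation}\label{e:param}
\rho_1=2m^{-4},\qquad\rho_m=1,\qquad\rho_d=\gamma,\qquad\rho_s=0\ \text{ otherwise},
\end{equation}
where
\[
|\gamma-\gamma_0|\le1,\qquad\gamma_0=1024\,(19-20\log2)\approx5260 .
\]
The synergy of degree $m$ will make $\psi_1$ large when $j/m$ is a constant greater than $1$. The synergy of degree $d$ serves to move the peak to $j=2d$.

The following three lemmas concern the limit $m\to\infty$ and do not involve $k$. The estimates in the first two hold uniformly in $\gamma$.

\begin{lemma}\label{l:coef}
We have $a_{1,d}\to\frac1{240}\log\frac{4096}{3645}>0$, and $a_{1,m+i}\to0$ for $0\le i\le4$.
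\end{lemma}

\begin{lemma}\label{l:faces}
For large $m$, $\psi_{\ge1}(j,t)\le1$ for all $j\le d$ and all $t$. Moreover, $\psi_{\ge2}(j,t)=O(m^{-\min(j-d,4)})$ uniformly in $j>d$ and $t$.
\end{lemma}

For large $m$ and $j>d$ we may therefore define $R(j,t)=\psi_1(j,t)/(1-\psi_{\ge2}(j,t))$.

\begin{lemma}\label{l:peak}
For every large $m$ the value $\gamma$ can be chosen such that
\begin{equation}\label{e:peak}
\max_{t>0}R(2d,t)>\max\Big\{1,\ \sup_{j>d,\ j\ne2d,\ t>0}R(j,t)\Big\}.
\end{equation}
\end{lemma}

Fix such $m$ and $\gamma$. Let $1/\delta$ be the left-hand side of \eqref{e:peak} and $1/\delta'$ the right-hand side, and take $r=1$ and $h=2d$ in Lemma~\ref{l:sharp}. Condition (i), and condition (ii) for $j>d$, hold by the definition of $R$. Condition (ii) for $j\le d$ follows from Lemma~\ref{l:faces} because $\delta'\le1$, and the same lemma gives (iii). Together with Lemma~\ref{l:upper} this proves our main result.

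\begin{thm}\label{t:main}
There is $d_0$ such that the following holds for every degree $d\ge d_0$. There are exchangeable synergetic parameter values of the form \eqref{e:param}, not depending on $k$, at which every locally $D$-optimal design on $[0,\infty)^k$ has at least $(1-o(1))\binom k{2d}$ support points as $k\to\infty$. Consequently,
\[
\max_{\bb\ \mathrm{synergetic}}\nmin(\bb)=(1+o(1))\binom k{2d}=(1+o(1))\binom{2d}d^{-1}p^2 .
\]
\end{thm}

\subsection{General Case}\label{s:general}

Neither the values of the main effects nor exact exchangeability are essential. For $c_1,\dots,c_k>0$, the substitution $x_i\mapsto x_i/c_i$, $\beta_S\mapsto\beta_S\prod_{i\in S}c_i$ maps optimal designs to optimal designs, as in \cite[Section~4.2]{FGRS}. Thus Theorem~\ref{t:zero} holds for arbitrary negative main effects, with the corner design rescaled accordingly. Likewise, the example in Theorem~\ref{t:main} can be given any prescribed negative main effects.

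Furthermore, for fixed $k$ and $n$ the condition $\nmin(\bb)\le n$ defines a relatively closed set of synergetic parameters. Indeed, $\lambda\f\f^\top$ is jointly continuous in $\bb$ and in the points of the one-point compactification of $\mathcal X$. If synergetic parameters converge to a synergetic $\bb$, then corresponding optimal designs with at most $n$ points have a convergent subsequence. Its limit maximizes the determinant at $\bb$, and therefore has no mass at infinity. So, for each $k$, our lower bounds persist in a relative neighbourhood of the stated parameter values. This neighbourhood contains an open set on which all interaction effects are strictly negative.

\section{Discussion}\label{s:disc}

The results delimit two possible extensions of \cite{FGRS}. At vanishing interactions, optimal designs with $O(p)$ support points exist as $k\to\infty$ if and only if $d\le3$. Under general synergy and for large $d$, the worst-case support size is asymptotically the number of distinct moments in the information matrix. Neither statement bears on the question about pairwise synergy ($d=2$) raised in \cite{FGRS}.

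We have not tried to optimize $d_0$, and the proof requires it to be extremely large. Theorem~\ref{t:main} thus limits what can be proved from synergy alone, while Theorem~\ref{t:zero} is the result that applies to small degrees. We do not know the smallest degree for which quadratic growth in $p$ occurs. Nor do we claim that the exponents in Theorem~\ref{t:zero} are best possible.

The bounds on the support concern designs which are exactly optimal, and the two theorems differ in the price of using the corner design instead. In the example of Theorem~\ref{t:main}, Lemma~\ref{l:sharp} shows that its efficiency is $1-O(k/p)$. At vanishing interactions and $d\ge6$ the loss persists as $k\to\infty$, and the limiting efficiency is $\exp(-(0.179\ldots+o(1))d)$ for large $d$.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{l:upper}]
Every entry of $\f\f^\top$ is a monomial with $a$ squared variables and $b$ linear ones, where $2a+b\le2d$. The stated sum therefore bounds the dimension of the span of the matrices $\lambda(\x)\f(\x)\f(\x)^\top$. By Carath\'eodory's theorem for cones, $\M^*$ is a non-negative combination of at most that many of these matrices, taken from the support of an optimal design. Multiply by $(\M^*)^{-1}$ and take traces. Equality in \eqref{e:KW} shows that the coefficients sum to $1$.
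\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:type}]
Suppose that a support point has two different positive coordinates, say $x_1$ and $x_2$. Fix the others, and use $u=x_1+x_2$ and $v=x_1x_2$ as local coordinates. Then $-\log\lambda=b_0+b_1u+b_2v$ with $b_1>0$, and
\[
\f=\f_0+u\f_1+v\f_2+(x_1-x_2)\f_3 .
\]
Exchanging the indices $1$ and $2$ fixes $\f_0,\f_1,\f_2$ and changes the sign of $\f_3$. The inner product given by $(\M^*)^{-1}$ is invariant under this exchange. In the corresponding norm,
\[
\|\f\|^2=\|\f_0+u\f_1+v\f_2\|^2+(u^2-4v)\|\f_3\|^2 .
\]
On the line $z\mapsto(u-b_2z,v+b_1z)$ the intensity is constant, and $\|\f\|^2$ is quadratic in $z$ with leading coefficient
\[
\|b_1\f_2-b_2\f_1\|^2+b_2^2\|\f_3\|^2 .
\]
This is positive, since the entry of $b_1\f_2-b_2\f_1$ with index $\{1,2\}$ is $b_1$. So $\lambda\|\f\|^2$ has no local maximum at the support point, contrary to \eqref{e:KW}.
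\end{proof}

The proofs of Lemmas~\ref{l:soft} and~\ref{l:sharp} share some preparation. From \eqref{e:psi} and $\sigma_s(j,t)\le(jt)^s$ we get
\begin{equation}\label{e:decay}
\psi_r(j,t)\le K\binom jr^{-1}(jt)^{2r}(1+jt)^{2d}e^{-\rho_1jt}\qquad(j\ge r),
\end{equation}
with $K$ independent of $j$ and $t$. In particular all $\psi_r(j,t)$ are uniformly bounded. The same is true of $\lambda(j,t)\sigma_h(j,t)$ for fixed $h$.

Let $\bl=(\ell_S)_{|S|\le d}$ and $\A(\xi)=p\int\bl\bl^\top d\xi$. The vector $\bl$ is a non-singular linear transform of $\sqrt\lambda\,\f$, and $\A(\xi_0)=\I$. Hence
\[
\Phi:=\log\frac{\det\M^*}{\det\M(\xi_0)}=\max_\xi\,\log\det\A(\xi).
\]
By Lemma~\ref{l:type} we can treat $j$ and $t$ as functions on the support of an optimal design.

\begin{lemma}\label{l:tools}
Let $\xi$ be optimal and $\A=\A(\xi)$.
\begin{enumerate}
\item[(a)] Let $h\le2d$ and $J\ge h$. If $\int\lambda\sigma_h\,d\xi>0$ and $\int_{j>J}\lambda\sigma_h\,d\xi\le\theta\int\lambda\sigma_h\,d\xi$, then $\xi$ has at least $(1-\theta)\binom kh/\binom Jh$ support points.
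\item[(b)] Fix $(j,t)$, and let $\mathbf C$ be the average of $\bl\bl^\top$ over the settings of this type. The principal submatrix of $\mathbf C$ with indices $|S|\ge s$ has spectral norm $O(k^{-s})$.
\item[(c)] If $\nu$ is a finitely supported measure of total mass $p+\mu$, where $\mu\ge0$, then $\Phi\ge\log\det\int\bl\bl^\top d\nu-\mu$.
\item[(d)] For $1\le r\le d$ we have $\Phi\le\sum_{|S|\ge r}\log\A_{SS}+O(k^{r-1}\log k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|U|=h\le2d$, the moment $\int\lambda\x^Ud\xi$ is an entry of $\M^*$. By invariance it equals $\binom kh^{-1}\int\lambda\sigma_h\,d\xi$. If $U$ is not contained in the active set of any support point with $j\le J$, the whole moment comes from points with $j>J$. Summation shows that there are at most $\theta\binom kh$ such sets $U$. Each point with $j\le J$ covers at most $\binom Jh$ of the remaining sets.

(b) At a setting with active set $U$, $\ell_S$ vanishes unless $S\subseteq U$. For uniformly random $U$ of size $j$, this inclusion has probability $O(k^{-|S|})$. At each setting $\bl$ has at most $2^j$ non-zero entries, all bounded. So the absolute sum of row $S$ of $\mathbf C$ is $O(k^{-|S|})$, and the norm of a symmetric matrix is at most its largest absolute row sum.

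(c) Normalize $\nu$ and use $p\log(1+\mu/p)\le\mu$.

(d) Apply Hadamard's inequality. The $O(k^{r-1})$ omitted diagonal entries are $O(p)$ by \eqref{e:decay}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:soft}]
Choose a type at which $\psi_{\ge1}$ has a value $\varphi>1$. Let $\nu$ consist of unit masses on the support of $\xi_0$ and of mass $\varepsilon k$ spread uniformly over the settings of this type. Then $\int\bl\bl^\top d\nu=\I+\varepsilon k\mathbf C$. Deleting the row and column with index $\emptyset$ does not increase the determinant, because the corresponding Schur complement is at least $1$. The remaining part of $\varepsilon k\mathbf C$ has trace $\varepsilon k\varphi$. By Lemma~\ref{l:tools}(b), its eigenvalues are at most $K_1\varepsilon$ for a constant $K_1$. Using $\log(1+z)\ge z/(1+z)$ and part (c), we obtain
\[
\Phi\ge\varepsilon k\Big(\frac{\varphi}{1+K_1\varepsilon}-1\Big).
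\]
For small fixed $\varepsilon$ this is a positive multiple of $k$.

Now let $\xi$ be optimal. Part (d) with $r=1$ and $\log z\le z-1$ give
\[
\Phi\le p\int(\psi_{\ge1}-1)\,d\xi+O(\log k).
\]
The integral is therefore positive for large $k$. By \eqref{e:decay} there are $J>d$ and $0<t_-<t_+$ such that $\psi_{\ge1}\le1/2$ at all types with $j>d$ outside
\[
\mathcal G=\{d<j\le J,\ t_-\le t\le t_+\}.
\]
As $\psi_{\ge1}\le1$ for $j\le d$, it follows that $\xi(j>J)<K_2\,\xi(\mathcal G)$ for a constant $K_2$. The function $\lambda\sigma_{d+1}$ is bounded, and it is bounded away from zero on $\mathcal G$. Thus part (a) applies with $h=d+1$ and some $\theta<1$ independent of $k$ and $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sharp}]
Put $N=\binom kr$, $\varphi=\psi_r(h,t^*)$ and $W=1/(\delta\varphi)$. By (i), $W\ge1$ and $W\psi_{>r}(h,t^*)=W-1$.

We first bound $\Phi$ from below. Let $\nu$ have unit masses at the support points of $\xi_0$ with $j\ne r$, and mass $WN$ spread uniformly over the settings of type $(h,t^*)$. Its total mass is $p+(W-1)N$, and
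\[
\mathbf B:=\int\bl\bl^\top d\nu=\operatorname{diag}(1_{\{|S|\ne r\}})+WN\mathbf C .
\]
Write the part of $WN\mathbf C$ with indices $|S|\ge r$ as
\[
\begin{pmatrix}\mathbf X\\ \mathbf Y\end{pmatrix}\begin{pmatrix}\mathbf X\\ \mathbf Y\end{pmatrix}^{\!\top},
\]
where the rows of $\mathbf X$ belong to $|S|=r$ and those of $\mathbf Y$ to $|S|>r$. For $r=d$ the block $\mathbf Y$ is empty. We have $\operatorname{tr}\mathbf Y\mathbf Y^\top=(W-1)N$, and $\|\mathbf Y\|^2=O(1/k)$ by Lemma~\ref{l:tools}(b).

If $|S|=|T|=r$ and $|S\cap T|=u$, the $(S,T)$ entry of $\delta\mathbf X\mathbf X^\top$ is
\[
\pi_u=\mathbb P(T\subseteq U\mid S\subseteq U)=\prod_{l=0}^{r-u-1}\frac{h-r-l}{k-r-l},
\]
where $U$ is a uniformly random set of size $h$. Here $\pi_r=1$ and $0\le\pi_{u-1}\le\pi_uh/(k-2r)$. We use the standard expansion of such a matrix in terms of inclusion matrices. Binomial inversion gives $\pi_u=\sum_i\binom ui\omega_i$ with
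\[
\omega_i=\sum_{u=0}^i(-1)^{i-u}\binom iu\pi_u=\pi_i\,(1+O(1/k))\ge0
\]
for large $k$. The matrix with entries $\binom{|S\cap T|}i$ is a Gram matrix, since it counts common subsets of size $i$. For $i=r$ it is the identity. Hence $\delta\mathbf X\mathbf X^\top\succeq(1-O(1/k))\I$.

Deleting the indices $|S|<r$ from $\mathbf B$ does not increase the determinant, because their Schur complement dominates $\I$. Consequently
\begin{align*}
\log\det\mathbf B&\ge\log\det(\I+\mathbf Y\mathbf Y^\top)+\log\det\big(\mathbf X(\I+\mathbf Y^\top\mathbf Y)^{-1}\mathbf X^\top\big)\\
&\ge(W-1)N+N\log(1/\delta)-O(N/k).
\end{align*}
By Lemma~\ref{l:tools}(c),
\begin{equation}\label{e:low}
\Phi\ge N\log(1/\delta)-o(N).
\end{equation}

Next let $\xi$ be any optimal design, and set
\[
g=1-\psi_{>r}-\delta\psi_r,\qquad G=p\int g\,d\xi,\qquad v=\frac{\delta p}N\int\psi_r\,d\xi .
\]
By (i) and (ii), $g\ge0$ on the support of $\xi$. Concavity of the logarithm gives $\sum_{|S|=r}\log\A_{SS}\le N\log(v/\delta)$. Also
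\[
\sum_{|S|>r}\log\A_{SS}\le\sum_{|S|>r}(\A_{SS}-1)=N-Nv-G+O(k^{r-1}).
\]
With Lemma~\ref{l:tools}(d) this yields
\begin{equation}\label{e:up}
\Phi\le N\log(1/\delta)-N(v-1-\log v)-G+o(N).
\end{equation}
Both subtracted terms are non-negative. Comparison with \eqref{e:low} proves the assertion on $\Phi$. It also shows that $v\to1$ and $G=o(N)$, uniformly over all optimal designs.

It remains to locate the mass of $\xi$. For $j\ne h$, condition (ii) gives
\[
g\ge(\delta'-\delta)\psi_r\qquad\text{and}\qquad g\ge(1-\delta/\delta')(1-\psi_{>r}).
\]
By the second inequality and (iii), $p\,\xi(j>h)=O(G)=o(N)$. By \eqref{e:decay} there are $0<t_-<t_+$ with $g(h,t)\ge1/2$ for $t\notin[t_-,t_+]$. Outside $\mathcal G=\{j=h,\ t_-\le t\le t_+\}$ we thus have $\psi_r=O(g)$, so that
\[
p\int_{\mathcal G}\psi_r\,d\xi=\frac{vN}\delta-O(G)=(1+o(1))\frac N\delta .
\]
Since $\psi_r$ is bounded, $p\,\xi(\mathcal G)\ge cN$ for some $c>0$. The bounded function $\lambda\sigma_h$ is bounded away from zero on $\mathcal G$. Therefore Lemma~\ref{l:tools}(a) applies with $J=h$ and $\theta=o(1)$.
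\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:jd}]
We have $\log(V_{j+1}/V_j)=\phi(1/(j+1))$, where
\[
\phi(u)=2d\log(1-u)-\log(1-du),\qquad 0\le u<1/d .
\]
Now $\phi(0)=0$, and $\phi'(u)$ has the sign of $(2d-1)u-1$. So $\phi$ changes sign once, from negative to positive, and it is negative at $1/(2d+1)$. Equality $V_{j+1}=V_j$ would mean $j^{2d}=(j+1-d)(j+1)^{2d-1}$, which is impossible because $j$ and $j+1$ are coprime. This proves the first assertion.

Further, $V_d=1$. For $d=6$ we have $V_{d+1}=6^{12}/7^{11}>1$, and for $d\ge7$ we have $V_{d+1}>(d+1)e^{-2}>1$. Finally, $\phi(1/(\alpha d))\to\log(\alpha/(\alpha-1))-2/\alpha$ for $\alpha>1$. This limit is positive for $\alpha<\alpha_*$ and negative for $\alpha>\alpha_*$, so $j_d/d\to\alpha_*$. Stirling's formula gives the last limit.
\end{proof}

From here on the parameters are those of \eqref{e:param}, and $\eta=m^{-4}$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, and $m$ is sufficiently large.

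\begin{proof}[Proof of Lemma~\ref{l:coef}]
For $1\le j<m$, equation \eqref{e:tj} gives $t_j=1/\eta$ and $\lambda_j=e^{-2j}$. Hence
\begin{equation}\label{e:alow}
a_{r,s}=(-1)^{s-r}\eta^s\qquad(r\le s<m).
\end{equation}
For $j=m+n$ with $0\le n\le5$, the same equation reads
\[
2\eta t_j+\binom{j-1}nt_j^m+1_{\{n=5\}}\gamma t_j^d=2 .
\]
It implies $t_j^m\le2/\binom{j-1}n\le2$, and then
\begin{equation}\label{e:two}
\binom{j-1}nt_j^m=2+O(m^{-4}).
\end{equation}
Since $\binom{j-1}n=(1+O(1/m))\,m^n/n!$, we obtain
\begin{equation}\label{e:texp}
t_j=1+\frac{\log2+\log n!-n\log m}m+O\Big(\frac{\log^2m}{m^2}\Big).
\end{equation}
Moreover, for $0\le i\le n$,
\begin{equation}\label{e:orders}
t_j^{m+i}\asymp m^{-n},\qquad\sigma_{m+i}(j,t_j)\asymp m^{-i},\qquad\sigma_m(j,t_j)\to2,\qquad\lambda_j\to e^{-2}.
\end{equation}

We next derive two rough bounds, which are also needed in the following proof:
\begin{align}
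|a_{r,m+i}|&\lesssim m^i\eta^r&&(1\le r<m,\ 0\le i\le5),\label{e:rough1}\\
|a_{r,s}|&\lesssim m^{r-m}&&(m\le r\le s\le d).\label{e:rough2}
\end{align}
For \eqref{e:rough1} use \eqref{e:rec} with $j=m+n$. The terms with $s<m$ have absolute sum at most $(\eta t_j)^r(1+\eta t_j)^j\lesssim\eta^r$. For the other terms, $\binom{j-r}{s-r}t_j^s\le\sigma_s(j,t_j)$. So
\[
m^{-n}|a_{r,m+n}|\lesssim\eta^r+\sum_{i<n}m^{-i}|a_{r,m+i}|,
\]
and induction on $n\le5$ applies. For \eqref{e:rough2} start from $a_{r,r}=t_r^{-r}\asymp m^{r-m}$. After division by $t_j^j$, the coefficients in the remaining equations \eqref{e:rec} are bounded, because $j-r\le5$ and $t_j\to1$. Induction on $j$ completes the argument.

For $r=1$ we need the cancellation in \eqref{e:rec}. Put
\[
b_i=-\frac{2a_{1,m+i}}{\eta\binom{m+i-1}i},\qquad0\le i\le5 .
\]
These numbers are bounded by \eqref{e:rough1}. In the equation for $j=m+n$, the terms with $s<m$ sum to $\eta(t_j+O(m^{-3}))$. For the others we use \eqref{e:two} and the identity
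\[
\binom{j-1}{m+i-1}=\binom{j-1}n\binom ni\Big/\binom{m+i-1}i .
\]
The result is
\begin{equation}\label{e:b}
\sum_{i=0}^n\binom nib_it_j^i=t_j+O(m^{-3}),\qquad0\le n\le5 .
\end{equation}
By \eqref{e:texp}, $\sum_i\binom nib_i=1+O(m^{-1}\log m)$. Binomial inversion gives $b_i=O(m^{-1}\log m)$ for $i\ge1$. Therefore replacing each $b_it_j^i$ by $b_i$ in \eqref{e:b} causes an error of only $O(m^{-2}\log^2m)$. Invert once more. The fifth difference annihilates the part of \eqref{e:texp} which is affine in $n$, so
\[
mb_5\to\sum_{n=0}^5(-1)^{5-n}\binom5n\log n!=\log\frac{120\cdot6^{10}}{24^5\cdot2^{10}}=\log\frac{3645}{4096}.
\]
Both assertions now follow from $a_{1,m+i}=-\frac12m^{-4}\binom{m+i-1}ib_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:faces}]
For $j<m$ the first assertion follows from \eqref{e:alow} and the computation in \eqref{e:prod}, with $q=\eta t$.

Let $j\ge m$, and write $\alpha=j/m$, $\sigma_s=\sigma_s(j,t)$ and $y=\sigma_m$. From $\binom jm\ge(j/m)^m$ we get $jt\le my^{1/m}$. Also $\sigma_{s+1}\le\sigma_s\,(j-m)t/m$ for $s\ge m$. Thus
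\begin{equation}\label{e:sigma}
\begin{aligned}
\sigma_s&\le m^s(1+y)&&(1\le s<m),\\
\sigma_{m+i}&\le(1-1/\alpha)^iy^{1+i/m}\le(1+y)^2&&(0\le i\le5).
\end{aligned}
\end{equation}
Let $\bar\psi_r$ be the expression \eqref{e:psi} with $\lambda(j,t)$ replaced by $1$ and $a_{r,s}$ by $|a_{r,s}|$. Then $\psi_r\le e^{-y}\bar\psi_r$.

Consider first $1\le r<m$. Only terms with $s\le\min(j,d)$ contribute to \eqref{e:psi}, and for these $\binom sr^2\le\binom jrd^r$. The second form of \eqref{e:psi} gives
\begin{equation}\label{e:bar}
\bar\psi_r\le(e^2d)^r\Big(\sum_{s=r}^d|a_{r,s}|\sigma_s\Big)^2 .
\end{equation}
By \eqref{e:alow}, \eqref{e:rough1} and \eqref{e:sigma}, the inner sum is $O((m^{-3r}+m^{5-4r})(1+y)^2)$. Summing two geometric series, we find
\begin{equation}\label{e:mid}
\sum_{r=2}^{m-1}\bar\psi_r\lesssim m^{-4}(1+y)^4 .
\end{equation}

Now let $r=m+i\le d$ and $j=m+n$ with $n>i$. In the first form of \eqref{e:psi} use \eqref{e:rough2} together with
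\[
\binom jr\lesssim\binom jm\frac{n^5}{m^i},\qquad\binom{j-r}{s-r}\le n^5,\qquad t^s\le(1+y)^2\Big/\binom jm\qquad(r\le s\le d).
\]
This gives
\begin{equation}\label{e:high}
\bar\psi_r\lesssim\frac{m^in^{15}}{\binom{m+n}n}(1+y)^4\lesssim m^{-\min(j-r,4)}(1+y)^4 .
\end{equation}
For the last step, $\binom{m+n}n\gtrsim m^n$ if $n<24$, and $\binom{m+n}n\ge\binom{m+n}{24}\ge\binom m9\binom n{15}\gtrsim m^9n^{15}$ if $n\ge24$. Since $e^{-y}(1+y)^4$ is bounded, \eqref{e:mid} and \eqref{e:high} prove the assertion for $j>d$.

It remains to treat $m\le j\le d$, where $\psi_{\ge1}$ attains the value $1$ at $t=t_j$. Put $u=\log(t/t_j)$ and $w=e^{mu}$. By \eqref{e:orders}, $\sigma_m(j,t_j)\ge1$, so $y\ge w$. Equation \eqref{e:tj} says that $\sum_ss\rho_s\sigma_s(j,t_j)=2j$. Hence
\[
\log\psi_j(j,t)=-\sum_s\rho_s\sigma_s(j,t_j)\,(e^{su}-1-su)\le-(w-1-\log w),
\]
that is, $\psi_j(j,t)\le we^{1-w}$.

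For $1\le r<j$ the sum inside the square in \eqref{e:psi} vanishes at $t_j$. We may therefore replace $t^s$ in that sum by $t_j^s(w^{s/m}-1)$. As $|w^{s/m}-1|\le|w^2-1|$, this yields
\[
\psi_r(j,t)\le e^{-w}(w^2-1)^2\,\bar\psi_r(j,t_j).
\]
By \eqref{e:alow}, \eqref{e:orders}, \eqref{e:rough1} and \eqref{e:sigma}, the inner sum in \eqref{e:bar} for $r=1$ and $t=t_j$ is $O(m^{-3})$. So $\bar\psi_1(j,t_j)=O(m^{-5})$. With \eqref{e:mid} and \eqref{e:high} we conclude that
\[
\psi_{\ge1}(j,t)\le we^{1-w}+O(1/m)\,e^{-w}(w^2-1)^2 .
\]
The function $1-we^{1-w}$ is positive on $[0,\infty)$ except for a zero of order exactly two at $w=1$, and it tends to $1$ at infinity. Thus $e^{-w}(w^2-1)^2\lesssim1-we^{1-w}$, and $\psi_{\ge1}(j,t)\le1$ for large $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:peak}]
We approximate $R$, up to a constant factor, by a smooth function of $\alpha=j/m$ and $y=\sigma_m$. Near the peak the error will be $O(m^{-3})$, whereas neighbouring values of $j$ will lose a multiple of $m^{-2}$.

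\emph{Approximation.} By \eqref{e:psi}, $\psi_1=e^2\lambda j^{-1}(\sum_ssa_{1,s}\sigma_s)^2$. Put
\[
K_m=\frac{e^2(da_{1,d})^2}m,\qquad c_i=\frac{(m+i)a_{1,m+i}}{da_{1,d}}\quad(0\le i\le4),
\]
and
\[
H_m=\frac1\alpha\Big(\sigma_d+\sum_{i=0}^4c_i\sigma_{m+i}\Big)^2\exp(-y-\gamma\sigma_d).
\]
By Lemma~\ref{l:coef}, $K_m\asymp m$ and $c_i\to0$. The $c_i$ are continuous in $\gamma$ and do not depend on $j$ or $t$. In passing from $\psi_1/K_m$ to $H_m$ we have omitted the terms with $s<m$ inside the square and the term $2\eta\sigma_1$ in the exponent. By \eqref{e:alow} and \eqref{e:sigma}, both omissions are $O(m^{-3}(1+y))$. The expression that remains inside the square is $O((1+y)^2)$. Because of the factor $e^{-y}$, it follows that $H_m=O(1)$ and $\psi_1/K_m=H_m+O(m^{-3})$. Lemma~\ref{l:faces} now gives
\begin{equation}\label{e:approx}
R(j,t)/K_m=H_m+O(m^{-\min(j-d,3)})\qquad\text{uniformly in }j>d,\ t>0 .
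\end{equation}

\emph{The limit function.} We extend $H_m$ to real $\alpha>1$ and $y>0$ through the formulae
\begin{gather*}
\sigma_{m+i}=yt^i\prod_{l=1}^i\frac{(\alpha-1)m-l+1}{m+l},\\
\log t=\frac{\log y}m+\frac1m\log\frac{m!}{m^m}-\frac1m\sum_{l=0}^{m-1}\log\Big(\alpha-\frac lm\Big).
\end{gather*}
The last term is a Riemann sum, and so are its derivatives in $\alpha$. Thus $t\to(\alpha-1)^{\alpha-1}\alpha^{-\alpha}$ and $\sigma_{m+i}\to y(1-1/\alpha)^{i\alpha}$. With $\chi(\alpha)=(1-1/\alpha)^{5\alpha}$ we obtain
\[
H_m(\alpha,y;\gamma)\to H(\alpha,y;\gamma)=\frac{y^2\chi(\alpha)^2}\alpha\exp\big(-y(1+\gamma\chi(\alpha))\big).
\]
The convergence includes the first two derivatives in $(\alpha,y)$. It is uniform on compact subsets of $(1,\infty)\times(0,\infty)$ and in $\gamma$.

For fixed $\alpha$, the function $\log H$ has negative second derivative in $y$, and it is maximal at $y=2/(1+\gamma\chi)$. The value of $H$ there is $4e^{-2}F(\alpha)^{-2}$, where
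\[
F(\alpha)=\sqrt\alpha\,\Big(\gamma+\frac1{\chi(\alpha)}\Big),\qquad\frac1{\chi(\alpha)}=\exp\Big(5\sum_{n\ge0}\frac{\alpha^{-n}}{n+1}\Big).
\]
So $F$ is a series in the powers $\alpha^{1/2-n}$ with positive coefficients, and its second derivative with respect to $\log\alpha$ is positive. From $\chi(2)=2^{-10}$ and $\chi'(2)/\chi(2)=5(1-\log2)$ we see that $F'(2)=0$ precisely when $\gamma=\gamma_0$. Consequently $H(\cdot,\cdot\,;\gamma_0)$ has a unique global maximum $H^*>0$, located at $(2,y_0)$ with $y_0=2/(1+\gamma_0\chi(2))$. Its Hessian there is negative definite.

\emph{Choice of $\gamma$.} Consider the map
\[
(y,\gamma)\mapsto\nabla_{\alpha,y}\log H(2,y;\gamma)=\Big(-\frac12+\frac{2\chi'(2)}{\chi(2)}-\gamma y\chi'(2),\ \ \frac2y-1-\gamma\chi(2)\Big).
\]
It vanishes at $(y_0,\gamma_0)$, where its Jacobian determinant is $\chi'(2)(\gamma_0\chi(2)-2/y_0)=-\chi'(2)\ne0$. Near this point it is the uniform limit of the continuous maps
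\[
(y,\gamma)\mapsto\nabla_{\alpha,y}\log H_m(2d/m,y;\gamma).
\]
By stability of the Brouwer degree, these maps have zeros $(y_m,\gamma_m)\to(y_0,\gamma_0)$. We take $\gamma=\gamma_m$ and put $H_m^*=H_m(2d/m,y_m;\gamma_m)$. Then $H_m^*\to H^*$.

\emph{Separation from the other values of $j$.} There are $c>0$ and a closed disc $\mathcal D\subset(3/2,\infty)\times(0,\infty)$ centred at $(2,y_0)$ on which the Hessian of $H_m$ is at most $-2c\I$ for all large $m$. Since $(2d/m,y_m)$ is a stationary point, $H_m\le H_m^*-c(\alpha-2d/m)^2$ on $\mathcal D$. For $(\alpha,y)\in\mathcal D$ and $j\ne2d$, \eqref{e:approx} therefore gives
\begin{equation}\label{e:in}
R(j,t)/K_m\le H_m^*-cm^{-2}+O(m^{-3}).
\end{equation}

For all integers $j>d$ and all $t$, \eqref{e:sigma} shows that
\[
H_m\le\alpha^{-1}(1-1/\alpha)^{10}(y^2+y^4)e^{-y}+o(1)
\]
uniformly. The first term on the right is below $H^*/2$ outside a fixed compact subset of $(1,\infty)\times(0,\infty)$. On that compact set $H_m$ converges uniformly to $H(\cdot,\cdot\,;\gamma_0)$, whose only maximizer is the centre of $\mathcal D$. Hence there is $c'>0$ such that, for $(\alpha,y)\notin\mathcal D$,
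\begin{equation}\label{e:out}
R(j,t)/K_m\le H_m^*-c'+O(1/m).
\end{equation}

Finally, $R(2d,\cdot)$ attains its maximum by \eqref{e:decay}. Evaluating \eqref{e:approx} at $y=y_m$ shows that this maximum is at least $K_m(H_m^*-O(m^{-3}))$, which tends to infinity. Comparison with \eqref{e:in} and \eqref{e:out} proves \eqref{e:peak} for large $m$.
\end{proof}

\end{document}
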